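# Tight Worst-Case Bounds on Fake Substrings in Differentially Private String Release

Claude

*Autonomous unpublished manuscript*

***Abstract*—The length-$k$ substrings of a string can be released under Differential Privacy (DP) as a multiset that preserves their relative frequencies and has few or no *fake* substrings, i.e., substrings absent from the input. We determine what is lost when the output must itself be a string. We use the model of Chen et al. (ICDM 2021), in which the set of length-$(k-1)$ substrings is public. Let $\sigma$ be the alphabet size, $N$ the number of length-$k$ substring occurrences, and $\alpha$ the allowed expected $L_1$ error in relative frequencies. Put $\beta=\sigma^k/(\epsilon N)$ and $u=\alpha\epsilon N/\sigma^{2k-1}$. For $\epsilon\le1$, $\sigma^{k-1}\ge2^{14}$, and $12\beta\le\alpha\le2^{-16}$, the optimal worst-case expected fraction of fake substrings in an $\epsilon$-DP string lies between $\beta e^{-C(1+u)}$ and $20\beta e^{-u/16}$, for an absolute constant $C$. A multiset achieves $5\beta e^{-\sigma^{k-1}u/8}$. Thus, until $N$ reaches $\sigma^{2k-1}/(\alpha\epsilon)$, no mechanism that outputs a string improves on the $O(\beta)$ fraction of the Laplace mechanism by more than a constant factor. The lower bound extends to $(\epsilon,\delta)$-DP with small $\delta$ and to outputs that are collections of circular strings.**

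***Index Terms*—differential privacy, string sanitization, de Bruijn graphs, lower bounds**

## I. Introduction

Genomes, texts, and activity logs are strings, and much of the software that analyzes them expects a string as input. A sanitized version of such data should preserve the frequencies of short substrings. It should also avoid inventing substrings, since these may be mistaken for real mutations, phrases, or routes.

Chen et al. [1] studied these goals for a single string $S$ under Differential Privacy (DP). They represent $S$ by its order-$k$ de Bruijn graph, whose nodes are public and whose edge multiplicities are private. They object to the classic mechanisms because these put weight on *fake feasible edges*: length-$k$ strings that join two public nodes but do not occur in $S$. They therefore release a multiset of true edges. This multiset need not spell any string. We ask whether such a result can be improved so that it does, and we show that in the worst case it cannot, unless $S$ is far longer than a multiset release requires.

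**Our Privacy and Utility Setting.** We keep the neighboring relation and the $L_1$ error of [1]. The *fake rate* of an output is the fraction of its edges, counted with multiplicity, that do not occur in $S$. The output may have any length and may use a true edge more often than $S$ does. Let $\sigma$ be the alphabet size, $N=|S|-k+1$, and $\alpha$ the allowed expected error. Throughout, $0<\epsilon\le1$ and
$$\beta=\frac{\sigma^k}{\epsilon N},\qquad u=\frac{\alpha\epsilon N}{\sigma^{2k-1}}.$$
The Laplace mechanism has expected error and fake rate $O(\beta)$.

**Our Contributions.**

1. We prove a lower bound. Let $\sigma^{k-1}\ge2^{14}$ and $\beta\le\alpha\le2^{-16}$. Every $(\epsilon,\delta)$-DP mechanism that outputs a string with expected error at most $\alpha$ has worst-case expected fake rate at least $\beta e^{-C(1+u)}$, provided that $\delta\le e^{-C(1+u)}\sigma^{k-1}/(\alpha N)$. Here $C$ is an absolute constant. Privacy is needed only between graphs that spell strings. If several strings may be output, the bound applies to the combined rate of fake edges and breaks between strings. See Sections V to VII.

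2. We show that this is tight for $\epsilon$-DP, up to a constant factor and the constant in the exponent. For every public node set and $12\beta\le\alpha\le1/2$, we give an $\epsilon$-DP mechanism that outputs one string, possibly much longer than $S$, with expected error at most $\alpha$ and expected fake rate at most $20\beta e^{-u/16}$. For multisets, plain thresholding gives an exponent that is larger by a factor of $\Theta(\sigma^{k-1})$. See Sections IV and VIII.

3. We find the cost of forbidding fake edges when the output is a collection of circular strings. For sufficiently large $\sigma^{k-1}$, $\beta\le2^{-16}$, and $0<\delta\le\epsilon\sigma^{-2k}$, the optimal worst-case expected error is
$$\Theta\Big(\min\Big\{1,\ \frac{\sigma^{2k-1}\ln(\epsilon/\delta)}{\epsilon N}\Big\}\Big).$$
A multiset without fake edges achieves this bound with $\sigma^k$ in place of $\sigma^{2k-1}$. See Sections VII and VIII.

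Our constants are large, so the results are asymptotic. The lower bound does not cover the choice $\delta=\epsilon$ made in the experiments of [1].

## II. Teaser: Rare Edges That Hold a String Together

**Example 1.** Let $k=2$ and let the letters be $v_1,\dots,v_{2s}$. For all $i\le s<j$, take $L$ copies of the cycle $v_i\to v_{i+1}\to\dots\to v_j\to v_i$. Their union is Eulerian, so it spells a string. Each backward edge has multiplicity $L$, while $(v_j,v_{j+1})$ has multiplicity $Ls\min\{j,2s-j\}$.

The backward edges form a $1/(s+1)$ fraction of the graph, so a multiset can omit them and have error only $2/(s+1)$. A string cannot do this. Without backward edges it uses each forward edge at most once, and its flat profile is far from the triangular one. It must therefore use backward edges, although for $L\approx1/\epsilon$ their presence is what DP hides.

Turning this example into a theorem takes two further ingredients. First, such profiles must cover a constant fraction of the de Bruijn graph, over every alphabet and at every scale (Section V). Second, each rare edge must be removable in $O(L)$ steps between graphs that spell strings (Section VI). Deleting its whole cycle would take too many steps.

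## III. Background and Related Work

**Strings and de Bruijn Graphs.** Let $\Sigma=\mathbb Z_\sigma$, with $\sigma,k\ge2$. The complete de Bruijn graph $D_k$ has nodes $\Sigma^{k-1}$ and edges $\Sigma^k$. An edge leads from its length-$(k-1)$ prefix, the *tail*, to its length-$(k-1)$ suffix, the *head*. Its *middle* is obtained by deleting its first and last letters.

For a vector $X$ indexed by edges, $|X|$ is its $L_1$ norm, and $\partial X(v)$ is the weight entering node $v$ minus the weight leaving it. The *spectrum* $m$ of $S$ counts the occurrences of each edge in $S$. Its *size* is $|m|=N$, and its *node set* $V$ is the set of length-$(k-1)$ substrings of $S$. By Euler's theorem, a nonzero vector $X$ of nonnegative integers is a spectrum if and only if its support is weakly connected and $|\partial X|\le2$. A *circulation* is a vector of nonnegative integers with $\partial X=0$. It splits into closed walks, so it represents a collection of circular strings.

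An edge is *feasible* if both of its endpoints are in $V$, and *fake* if $m(e)=0$.

**Utility Measures.** An output is a vector $X$ of nonnegative integers. Write $x=X/|X|$ and define
$$\mathrm{err}(X)=\Big|x-\frac mN\Big|,\qquad \mathrm{fake}(X)=\sum_{e:\,m(e)=0}x(e),\qquad \mathrm{brk}(X)=\frac{\max\{0,|\partial X|/2-1\}}{|X|}.$$
If $X=0$, we set $x=0$ and $\mathrm{brk}(X)=0$. The *break rate* $\mathrm{brk}$ is zero for spectra and circulations, and at most $(j-1)/|X|$ for a sum of $j$ spectra. Clearly, $\mathrm{fake}(X)\le\mathrm{err}(X)$.

For nonnegative vectors $X$ and $M\ne0$, the triangle inequality gives $\big|x-M/|M|\big|\le2|X-M|/|M|$. This and the definitions yield
$$\mathrm{err}(X)\le\frac{2|X-m|}{N},\qquad \mathrm{fake}(X)\le\frac2N\sum_{e:\,m(e)=0}X(e)+\mathbf 1\big[|X|<N/2\big].\tag{1}$$

**Differential Privacy.** Fix a public node set $V$. Two spectra $m,m'$ with node set $V$ are *neighbors* if $|m-m'|=1$. A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(m)\in O]\le e^\epsilon\Pr[\mathcal A(m')\in O]+\delta$ for all neighbors and all sets $O$ of outputs. It is $\epsilon$-DP if this holds with $\delta=0$ [2]. If $m$ and $m'$ are joined by at most $r$ steps between neighbors, and $g$ takes values in $[0,\theta]$, then iterating the definition gives
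$$\mathbb E\,g(\mathcal A(m))\le e^{\epsilon r}\big(\mathbb E\,g(\mathcal A(m'))+r\delta\theta\big).\tag{2}$$

**DP in String Data.** For collections of strings, there is work on synthesis from noisy $n$-grams [3], on extracting $n$-grams with few spurious ones [4], and on substring counting and mining with near-optimal error [5], [6]. The lower bounds in [5] concern the error of the counts. Ours concerns the support of the output, and it persists when the allowed error is far above the optimum. Making a de Bruijn graph Eulerian or connected by adding edges is studied as an algorithmic problem in [7], [8]. Our bound applies to every such post-processing of a private graph that ends in a string. We know of no earlier lower bound on the fake rate in this model.

**DP with Constrained Outputs.** Projecting noisy answers onto consistent ones costs little accuracy [9]. Closest in spirit to our result, Abowd et al. [10] show that requiring the output to be microdata forces a trade-off between the errors of different queries. Muñoz Medina et al. [11] guarantee private linear constraints by lowering them with truncated noise. Our mechanisms use the ideas of [9] and [11].

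**Combinatorial Tools.** A long chain with many parallel return routes is the classical example of a digraph with long covering walks; see Tan and Shallit [12], who credit the corresponding bound to Hamidoune. Example 1 is of this kind. We also use maximal-length shift-register sequences [13], the edge-disjointness of their translates [14], and Lempel's homomorphism [15].

## IV. Classic DP Mechanisms & Their Limitations

We first record what standard techniques achieve for multisets.

**Thresholding.** Given $\tau\ge1/\epsilon$, THRESHOLD (cf. [16]) draws independent Laplace variables $Y(e)$ of scale $1/\epsilon$ for the feasible edges. It sets $c(e)=\lfloor m(e)+Y(e)\rfloor$ if $m(e)+Y(e)\ge\tau$, and sets all other entries of $c$ to zero. It post-processes the Laplace mechanism, so it is $\epsilon$-DP.

**Lemma 1.** *THRESHOLD satisfies the following.*

*(a) $|c-m|\le\sigma^k\tau+|Y|$ and $\mathbb E|Y|\le\sigma^k\tau$.*

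*(b) The expected weight of $c$ on fake edges is at most $(\sigma^k/\epsilon)e^{-\epsilon\tau/2}$.*

*(c) If $w\ge16\sigma^k$, then $\Pr[\epsilon|Y|>w/4]\le(12/w)e^{-w/32}$.*

*Proof.* (a) Since $\tau\ge1$, we have $|c(e)-m(e)|\le\tau+|Y(e)|$ whether or not $e$ is kept. Also, $\mathbb E|Y(e)|=1/\epsilon$.

(b) A fake feasible edge contributes at most $\frac12(\tau+1/\epsilon)e^{-\epsilon\tau}\le\tau e^{-\epsilon\tau}\le e^{-\epsilon\tau/2}/\epsilon$.

(c) We have $\mathbb E\,e^{\epsilon|Y(e)|/2}=2$. By Markov's inequality, the probability is at most $2^{\sigma^k}e^{-w/8}\le e^{-w/16}$. Finally, $e^{-w/32}\le12/w$. □

Let $12\beta\le\alpha\le1/2$ and $\tau=\alpha N/(4\sigma^k)$. Then $|c|<N/2$ implies $|Y|>N/4$. Eq. 1 and Lemma 1 with $w=\epsilon N$ give
$$\mathbb E\,\mathrm{err}(c)\le\alpha,\qquad\mathbb E\,\mathrm{fake}(c)\le5\beta\,e^{-\sigma^{k-1}u/8}.\tag{3}$$

**Truncated Noise.** For $\delta>0$, let $t=\lceil\epsilon^{-1}\ln(1+2\epsilon/\delta)\rceil$. SHIFT (cf. [11], [17]) outputs $c(e)=\max\{0,m(e)-Z(e)\}$. The $Z(e)\in\{0,\dots,2t\}$ are independent, with $\Pr[Z(e)=j]$ proportional to $e^{-\epsilon|j-t|}$.

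**Lemma 2.** *SHIFT is $(\epsilon,\delta)$-DP, outputs no fake edge, and satisfies $|c-m|\le2t\sigma^k$.*

*Proof.* The laws of $Z(e)$ and $Z(e)+1$ have ratio at most $e^\epsilon$ on their common support. Each has one further point, of probability at most $1/\sum_{j=0}^te^{\epsilon j}\le2\epsilon/(e^{\epsilon t}-1)\le\delta$. The other claims follow from $m(e)-2t\le c(e)\le m(e)$. □

**A Remark on MES.** We use SHIFT as the baseline without fake edges, rather than the MES mechanism of [1], for the following reason. The multiplicities output by MES are computed deterministically from the input. With the MSH heuristic, for instance, they are $\lfloor\gamma/\ln(m(e)/(m(e)-1))\rfloor$ for a fixed $\gamma>0$. On the strings $0^j$ this is an unbounded function of $j$, so some two neighbors have different outputs with certainty. This violates $(\epsilon,\delta)$-DP for $\delta<1$. The proof of [1, Theorem 1] uses the same output multiplicities for both neighbors. None of our results relies on that theorem.

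**Limitations.** The outputs of THRESHOLD and SHIFT need not be spectra. This leads to our problem.

**Problem 1.** Given $V$, $N$, $\alpha$, $\epsilon$, and $\delta$, find an $(\epsilon,\delta)$-DP mechanism that minimizes the largest expected fake rate over inputs of size $N$, subject to:

(I) the expected error is at most $\alpha$ on every input of size $N$, and

(II) the output is always the spectrum of a string.

The mechanism may be tuned to $N$, but it must be private on inputs of all sizes.

## V. Ramps at Every Scale

A *backbone* is a set $B$ of edges of $D_k$ with exactly one edge entering and one edge leaving each node. Given a circulation $b$, a node is *rising* if $b$ is larger by at least $\sigma/4$ on the backbone edge leaving it than on the backbone edge entering it.

A *ramp system of scale $\ell$* consists of a backbone $B$, a circulation $b$, and a family of node-disjoint directed paths in $B$, called *ramps*, such that:

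(I) $b\le\sigma\ell$ on $B$, and $b\le1$ outside $B$;

(II) each ramp has $\ell$ nodes, all but at most two of which are rising; and

(III) there are at least $\sigma^{k-1}/(4\ell)$ ramps.

**Lemma 3.** *For every real $\lambda\in[16,\sigma^{k-1}]$, $D_k$ has a ramp system of some scale $\ell\in[\lambda/5,\lambda]$.*

*Proof.* We build systems in $D_{d+2}$ for $d\le k-2$ and lift them to $D_k$.

*1. Pairs of trails.* The nodes of $D_{d+2}$ are the edges of $D_{d+1}$, where $D_1$ has one node and $\sigma$ loops. So a partition of the edges of $D_{d+1}$ into closed trails defines a backbone of $D_{d+2}$.

Suppose we have edge-disjoint closed trails of length $\ell$ in $D_{d+1}$, grouped into pairs. Each pair consists of a *low* and a *high* trail with a common starting node. Concatenate each pair, low trail first. This gives a cycle $v_1,\dots,v_{2\ell}$ in $D_{d+2}$ with $\ell$ low nodes followed by $\ell$ high nodes. The unused edges of $D_{d+1}$ are balanced at every node, so they split into closed trails, which complete a backbone $B$.

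Let $R$ be the set of all edges of $D_{d+2}$ from a high node to a low node, in the same pair or in different pairs. Let $r(v)\le\sigma$ be the number of edges of $R$ at $v$. Suppose that, in each pair, $r$ has the same sum over the low nodes as over the high nodes. Set $b=1$ on $R$. In each pair, set
$$b(v_j,v_{j+1})=\sum_{i\le\min\{j,\ell\}}r(v_i)-\sum_{\ell<i\le j}r(v_i),\qquad1\le j<2\ell,$$
and set $b=0$ elsewhere. Then $b$ is a circulation that satisfies (I). The ramps are the paths $v_1,\dots,v_\ell$. For $2\le j\le\ell$, the node $v_j$ is rising if $r(v_j)\ge\sigma/4$.

*2. Trails for $\sigma\ge4$.* Fix integers $d\ge0$ and $2\le s\le\sigma/2$. Give the edge $y_0\cdots y_d$ of $D_{d+1}$ the color $y_d-y_0\in\mathbb Z_\sigma$, or the color $y_0$ if $d=0$. Each node has one entering and one leaving edge of each color.

Any $s$ consecutive colors form a strongly connected spanning subgraph. This is trivial for $d=0$. For $d\ge1$, a walk of $d$ steps with colors $i$ and $i+1$ adds $i$ or $i+1$ to each letter, with a free choice for each letter. So $\sigma$ such rounds reach every node. The subgraph therefore has an Euler circuit, of length $\ell=s\sigma^d$, from any starting node.

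Let $g=\lfloor\sigma/(2s)\rfloor\ge\sigma/(4s)$. Take $2g$ disjoint intervals of $s$ colors and group their circuits into $g$ pairs. Every low or high node has $r(v)=gs\ge\sigma/4$, so the sums agree and (II) holds. Also, $g\ell\ge\sigma^{d+1}/4$, which is (III).

*3. Trails for $\sigma\in\{2,3\}$.* Fix $d\ge2$ and a primitive polynomial $\chi(z)=\sum_{i=0}^d\chi_iz^i$ over $\mathbb F_\sigma$. Its recurrence generates a circular string $U$ of length $\ell=\sigma^d-1$ that contains every length-$d$ string except $0^d$ exactly once [13]. Adding $1$ to each letter gives a circular string $U'$ that contains every length-$d$ string except $1^d$ exactly once.

A substring $y_0\cdots y_d$ has $\sum_i\chi_iy_i=0$ in $U$, and $\sum_i\chi_iy_i=\chi(1)\ne0$ in $U'$. So $U$ and $U'$ are edge-disjoint closed trails in $D_{d+1}$. Start them at a common node, and use them as the low and the high trail of one pair.

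Then $r(v)=1$, except that $r(v)=0$ at the low node with prefix $1^d$ and at the high node with suffix $0^d$. The sums agree and (II) holds. Since $\ell\ge\sigma^{d+1}/4$, so does (III).

*4. Lifting.* Replace each string by its string of consecutive differences modulo $\sigma$ [15]. This maps $D_{j+1}$ onto $D_j$ and is $\sigma$-to-one on nodes. It maps the edges leaving a node bijectively to the edges leaving its image, and likewise for entering edges. Hence the preimage of a backbone is a backbone, and composing $b$ with the map gives a circulation that satisfies (I). Each ramp lifts to $\sigma$ node-disjoint paths, and rising nodes lift to rising nodes. So a ramp system lifts to one of the same scale.

*5. Choosing the scale.* For $\sigma\ge4$, the scales obtained are $s\sigma^d$ with $2\le s\le\sigma/2$ and $0\le d\le k-2$. For $\sigma\in\{2,3\}$, they are $\sigma^d-1$ with $2\le d\le k-2$. In both cases the smallest scale is at most $8$, the largest is at least $\sigma^{k-1}/5$, and consecutive scales differ by a factor of at most $5$. Take the largest scale not exceeding $\lambda$. □

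## VI. Erasers and the Hard Inputs

Assume $\sigma^{k-1}\ge16$ and fix a ramp system. A *chord* is an edge that is not in $B$, is not a loop, and, if $\sigma=2$, has a middle other than $0^{k-2}$ and $1^{k-2}$. For $\sigma=2$, the edges with these two middles touch six nodes, which we call *special*. For $\sigma\ge3$, no node is special.

The next lemma reroutes the flow of any chord at constant cost. Its walks may traverse an edge forward or backward.

**Lemma 4.** *Each chord $e$ has a closed walk of at most eight steps, its* eraser*, such that:*

*(a) half of the steps are forward and half are backward;*

*(b) the last step traverses $e$ backward, no other step uses $e$, and every other backward step uses an edge of $B$;*

*(c) over all erasers together, each edge is traversed forward at most $5$ times, and each edge of $B$ is traversed backward at most $2\sigma$ times.*

*Proof.* Let $\sigma\ge3$. The edges with a given middle join each of $\sigma$ tails to each of $\sigma$ heads, and $B$ contains a perfect matching of these. Label the tails and the heads by $\mathbb Z_\sigma$ so that the matching consists of the edges $(i,i)$.

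Let $e=(i,i+q)$ with $q\ne0$. Put $q'=-q$ if $2q\ne0$, and $q'=1$ otherwise. Then $q'\notin\{0,q\}$. The eraser traverses $(i,i+q')$ forward, $(i+q',i+q')$ backward, $(i+q',i+q)$ forward, and $e$ backward. This gives (a) and (b). The map $q\mapsto q'$ is at most two-to-one, and $q\mapsto q-q'$ is at most three-to-one. So an edge is traversed forward at most $5$ times. An edge of $B$ is used at most once for each $q$.

Now let $\sigma=2$. Exactly one edge outside $B$ enters each node, and exactly one leaves it. We can flip the last letter of the current node by going backward along $B$ and then forward outside $B$. We can flip its first letter by going forward outside $B$ and then backward along $B$.

Let $e=ywy'$, with middle $w$. Start at the tail $v_0=yw$. Flip the last letter, then the first, and then the last again, reaching $v_1$, $v_2$, and $v_3=\bar yw$. The edge $\bar ywy'$ is in $B$, since it has the same head as $e$. Traverse it forward, and then traverse $e$ backward.

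Before the last step, the edges used outside $B$ are the one entering $v_1$, the one leaving $v_1$, and the one entering $v_3$. The second is not $e$, because $v_1\ne v_0$. If the first or the third were $e$, then $w$ would be a prefix of $yw$ or of $\bar yw$. This forces all letters of $w$ to be equal, which is excluded for chords. So (a) and (b) hold. For each of the eight positions in the walk, the edge used there determines one of $v_0,\dots,v_3$, and hence determines $e$. So each edge is traversed at most three times in each direction, which gives (c). □

Let $z_e(f)$ be the number of forward traversals of $f$ by the eraser of $e$, minus the number of backward ones. Then $\partial z_e=0$, the entries of $z_e$ sum to zero, $z_e(e)=-1$, and $z_e\ge0$ outside $B\cup\{e\}$.

**The Hard Inputs.** Let $\ell\ge6$, and let $L\ge1$ be an integer with $\ell L\sigma^k\le N/2$. Put $a(e)=b(e)+1$ for every edge, so that $a(e)\in\{1,2\}$ on chords. For a set $T$ of chords, define
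$$m_T=L\Big(a+4\sigma\mathbf 1_B+\sum_{e\in T}a(e)z_e\Big)+n_0\mathbf 1_{\{0^k\}}.\tag{4}$$
The sum of the entries of the first term does not depend on $T$, and it is at most $L(\ell+6)\sigma^k\le N$. We choose the padding $n_0\ge0$ on the loop $0^k$ so that the total is $N$.

**Lemma 5.** *(a) Each $m_T$ is a spectrum of size $N$ with node set $\Sigma^{k-1}$.*

*(b) If $e\in B$ is not a loop, then $1\le m_T(e)/L-b(e)\le4\sigma+11$.*

*(c) For a chord $e\notin T$, the spectra $m_T$ and $m_{T\cup\{e\}}$ are joined by at most $16L$ steps between neighbors.*

*Proof.* By Lemma 4(c), the sum in Eq. 4 subtracts at most $4\sigma$ from an edge of $B$ and adds at most $10$. This proves (b), and shows that $m_T\ge L$ on $B$.

An edge $f\notin B$ receives a negative term only if $f\in T$, and this term just cancels $La(f)$. Thus $m_T\ge0$, and $m_T$ is positive outside $T$. If $e\in T$, then $m_T$ is also positive on all other edges of its eraser, and these connect the endpoints of $e$. Since $D_k$ is connected, the support of $m_T$ is connected and touches every node. As $\partial m_T=0$, (a) follows.

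For (c), start from $m_T$ and follow the eraser of $e$ exactly $La(e)\le2L$ times. Add one copy of the edge at each forward step, and remove one at each backward step. This ends at $m_{T\cup\{e\}}$ after at most $16L$ steps. Each intermediate vector is balanced, except for one unit at the start of the walk and one at its current node.

The edges of $B$ stay positive by the count above. The edge $e$ stays positive before the final step, and no other edge decreases. So each intermediate support contains that of $m_T$, and each intermediate vector is a spectrum with node set $\Sigma^{k-1}$. □

## VII. The Lower Bound

In this section $V=\Sigma^{k-1}$. Let $\mathcal A$ be an $(\epsilon,\delta)$-DP mechanism that satisfies, on every input of size $N$,
$$\mathbb E\,\mathrm{err}\le\alpha\qquad\text{and}\qquad\mathbb E[\mathrm{fake}+\mathrm{brk}]\le\eta.$$
We show that an accurate output needs chords or breaks to climb the ramps, and that privacy prevents it from choosing only true chords.

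**Lemma 6.** *Suppose that $D_k$ has a ramp system of scale $\ell\ge3000$, and that $L\ge1$ is an integer with $2^{14}\alpha N\le\ell L\sigma^k\le N/2$. Then*
$$\eta\ \ge\ \frac{L\sigma^k}{64N}\Big(2^{-10}e^{-96\epsilon L}-\delta\sigma\ell L\Big).$$

*Proof.* Put
$$Q=\frac{L\sigma^k}{N},\qquad h=\lfloor\ell/32\rfloor\ge\max\{72,\ell/33\},\qquad\theta=\frac{L\sigma h}{8N}.$$
For an output $X$, write $\bar x(f)=\min\{x(f),\theta\}$. All sums over $f$ range over chords.

*1. Accuracy forces chords or breaks.* Fix an input $m_T$ and an output $X$. If $\partial X\ne0$, *mark* one node where $\partial X$ is positive and one where it is negative. The sum of $|\partial x(v)|$ over the unmarked nodes is then at most $2\,\mathrm{brk}(X)$.

Let $p$ be the number of ramps. From each ramp take $16$ disjoint *stretches* of $2h$ consecutive nodes. Discard every stretch that contains a non-rising, special, or marked node. At least $16p-2p-6-2\ge6p$ stretches remain.

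Consider a remaining stretch $J$, and let $e_1,\dots,e_{2h}$ be the backbone edges leaving its nodes, in order. By Lemma 5(b), for $1\le j\le h$,
$$\frac{m_T(e_{j+h})-m_T(e_j)}{N}\ \ge\ \frac LN\Big(\frac{h\sigma}{4}-4\sigma-10\Big)\ \ge\ \theta.$$
Every edge at a node of $J$ is a backbone edge, a loop, or a chord. By the definition of $\partial x$,
$$|x(e_{j+h})-x(e_j)|\ \le\ W_J:=\sum_{v\in J}\Big(|\partial x(v)|+\sum_{f\text{ incident to }v}x(f)\Big).$$
Let $\mathrm{err}_J$ be the contribution of $e_1,\dots,e_{2h}$ to the error. Each of the $h$ pairs $\{e_j,e_{j+h}\}$ contributes at least $\theta-W_J$, so $\theta\le W_J+\mathrm{err}_J/h$. This remains true when each $x(f)$ in $W_J$ is replaced by $\bar x(f)$, because a term that gets truncated equals $\theta$ by itself.

Sum over the remaining stretches. Each chord is counted at most twice, and $6p\theta\ge6\cdot\frac{\sigma^{k-1}}{4\ell}\cdot\frac{L\sigma\ell}{264N}=Q/176$. Hence
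$$\frac{Q}{176}\ \le\ 2\sum_f\bar x(f)+2\,\mathrm{brk}(X)+\frac{33}{\ell}\,\mathrm{err}(X).$$
From now on, let $T$ be a uniformly random set of chords and $X=\mathcal A(m_T)$. Taking expectations and using $\alpha/\ell\le2^{-14}Q$ gives
$$2^{-10}Q\ \le\ \mathbb E\sum_f\bar x(f)+\mathbb E\,\mathrm{brk}(X).\tag{5}$$

*2. Privacy makes chords fake.* Fix a chord $f$, and let $I$ be the set of chords whose erasers use $f$. By Lemma 4, $f\in I$ and $|I|\le6$. Put $T^*=(T\setminus I)\cup\{f\}$. Eq. 4 gives $m_{T^*}(f)=0$. By Lemma 5(c), $m_T$ and $m_{T^*}$ are joined by at most $96L$ steps.

The set $T^*$ is distributed as $T$ conditioned on the event $T\cap I=\{f\}$. This event has probability at least $1/64$, and on it $f$ is fake. Apply Eq. 2 to $\bar x(f)$ and average over $T$:
$$\mathbb E\,\bar x(f)\ \le\ e^{96\epsilon L}\Big(64\,\mathbb E\big[x(f)\,\mathbf 1[m_T(f)=0]\big]+96L\delta\theta\Big).$$
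There are at most $\sigma^k$ chords, and $96\,\theta\sigma^k\le Q\sigma\ell$. Summing over $f$ and using Eq. 5, we obtain
$$2^{-10}Q\ \le\ e^{96\epsilon L}\big(64\eta+Q\,\delta\sigma\ell L\big),$$
which rearranges to the claim. □

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $\epsilon\le1$, $\sigma^{k-1}\ge2^{14}$, $\beta\le\alpha\le2^{-16}$, and*
$$0\le\delta\le e^{-C(1+u)}\,\frac{\sigma^{k-1}}{\alpha N}.\tag{6}$$
*Suppose that an $(\epsilon,\delta)$-DP mechanism for $V=\Sigma^{k-1}$ has expected error at most $\alpha$ on all inputs of size $N$. Then, on some input of size $N$,*
$$\mathbb E[\mathrm{fake}+\mathrm{brk}]\ \ge\ \beta\,e^{-C(1+u)}.$$
*If the mechanism always outputs a spectrum or a circulation, the bound holds for the fake rate alone.*

*Proof.* Let $A=2^{14}\alpha N/\sigma^k\ge2^{14}/\epsilon$ and $\lambda=\min\{\epsilon A,\sigma^{k-1}\}\ge2^{14}$. Lemma 3 gives a ramp system of scale $\ell\in[\lambda/5,\lambda]$, so $\ell\ge3000$. Put $L=\lceil A/\ell\rceil$.

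Since $A/\ell\ge1/\epsilon\ge1$, we have $L\ge1/\epsilon$ and $A\le\ell L\le2A$. Thus $2^{14}\alpha N\le\ell L\sigma^k\le2^{15}\alpha N\le N/2$, and Lemma 6 applies. Moreover,
$$\epsilon L\le\frac{10\epsilon A}{\lambda}=10\max\{1,2^{14}u\},\qquad\sigma\ell L\le\frac{2^{15}\alpha N}{\sigma^{k-1}}.$$
Let $C_1=960\cdot2^{14}$ and $C=C_1+19$. Then $96\epsilon L\le C_1(1+u)$, and Eq. 6 gives $\delta\sigma\ell L\le2^{-11}e^{-C_1(1+u)}$. Lemma 6 yields $\eta\ge2^{-17}\beta e^{-C_1(1+u)}\ge\beta e^{-C(1+u)}$. □

The proof uses the integrality of $X$ only at the marked nodes. It therefore also applies to nonnegative real vectors with $\partial X=0$, such as the distribution of length-$k$ substrings of a privately trained stationary text generator.

**Corollary 2.** *There is an absolute constant $C'$ such that the following holds. Let $\epsilon\le1$, $\sigma^{k-1}\ge C'$, $\beta\le2^{-16}$, and $0<\delta\le\epsilon/(C'\sigma)$. Suppose that an $(\epsilon,\delta)$-DP mechanism for $V=\Sigma^{k-1}$ always outputs a spectrum or a circulation without fake edges. Then its worst-case expected error on inputs of size $N$ is*
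$$\Omega\Big(\min\Big\{1,\ \frac{\sigma^{2k-1}}{\epsilon N}\ln\Big(1+\frac{\epsilon}{\delta\sigma^k}\Big)\Big\}\Big).$$

*Proof.* Let $\alpha$ be the maximum of $\beta$ and the worst-case expected error. If $\alpha>2^{-16}$, we are done. Otherwise Eq. 6 must fail, by Theorem 1. Put $\kappa=\epsilon/(\delta\sigma^k)$ and $C_2=C+e^C$. Since $\sigma^{k-1}/(\alpha N)=\epsilon/(u\sigma^k)$, this failure means that
$$\kappa<u\,e^{C(1+u)}\le e^{C_2u}-1.$$
Hence $\alpha=\beta\sigma^{k-1}u>\beta\sigma^{k-1}\ln(1+\kappa)/C_2$.

Take $C'=2C_2$. Then $\sigma^{k-1}\ln(1+\kappa)\ge\frac12\min\{\sigma^{k-1},\epsilon/(\delta\sigma)\}\ge C_2$. So $\alpha>\beta$, which means that $\alpha$ is the worst-case expected error. □

## VIII. Matching Mechanisms

In this section $V$ is the node set of an arbitrary string. We post-process the vector $c$ of Section IV in one of two ways.

**PROJECT** returns a circulation $X$ on the feasible edges that minimizes $|X-c|$. This is a minimum-cost flow problem.

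**TRIM** repeatedly removes a directed cycle from the multigraph $c$ until none is left. It returns the sum $X$ of the removed cycles. Since $X\le c$, it adds no weight to fake edges.

**Lemma 7.** *PROJECT satisfies $|X-m|\le2|c-m|+|V|$. TRIM satisfies $|X-m|\le|V|\,(|c-m|+1)$.*

*Proof.* Removing at most one simple path from $m$ leaves a circulation. So PROJECT has $|X-c|\le|c-m|+|V|$, and the first claim follows.

For TRIM, the multigraph $c-X$ is acyclic and has the same imbalances as $c$. It therefore splits into $|\partial c|/2$ directed paths, each with at most $|V|-1$ edges. Also, $|\partial c|\le2|c-m|+|\partial m|\le2|c-m|+2$. Thus $|c-X|\le(|V|-1)(|c-m|+1)$, and the triangle inequality gives the second claim. □

**Theorem 3.** *Let $\epsilon\le1$ and $12\beta\le\alpha\le1/2$. For every $V$, there is an $\epsilon$-DP mechanism that outputs a single string with node set $V$ and, on all inputs of size $N$, has expected error at most $\alpha$ and expected fake rate at most $20\beta e^{-u/16}$.*

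*Proof.* We first construct a circulation $X$ and bound the right-hand sides of Eq. 1.

If $u\le8$, apply THRESHOLD with $\tau=1/\epsilon$ and then PROJECT. By Lemmas 1(a) and 7, $\mathbb E|X-m|\le5\sigma^k/\epsilon$. So the first bound in Eq. 1 has expectation at most $10\beta$.

If $u>8$, apply THRESHOLD with $\tau=u/(8\epsilon)=\alpha N/(8\sigma^{2k-1})$ and then TRIM. By the same lemmas,
$$|X-m|\ \le\ \sigma^{k-1}\big(2\sigma^k\tau+|Y|\big)=\frac{\alpha N}{4}+\sigma^{k-1}|Y|.$$
So the first bound in Eq. 1 has expectation at most $3\alpha/4$. Put $w=\epsilon N/\sigma^{k-1}=\sigma^ku/\alpha$, which is at least $\max\{16\sigma^k,2u\}$. The event $|X|<N/2$ implies $\epsilon|Y|>w/4$. By Lemma 1(c), it has probability at most $6\beta e^{-u/16}$. Together with $X\le c$ and Lemma 1(b), this shows that the second bound in Eq. 1 has expectation at most $8\beta e^{-u/16}$.

To obtain one string, fix a spectrum $m_0$ with node set $V$, chosen from $V$ alone. Fix an integer $K$ with $2|m_0|/K\le\beta e^{-u/16}$. The vector $KX+m_0$ has connected support and the imbalances of $m_0$. It is therefore a spectrum with node set $V$, and we output a string that has this spectrum.

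If $X\ne0$, the error and the fake rate of this string exceed those of $X$ by at most $2|m_0|/K$. If $X=0$, the bounds in Eq. 1 equal $2$ and $1$, and so they hold for every output.

For $u\le8$, both expectations are thus at most $11\beta\le\min\{\alpha,20\beta e^{-u/16}\}$. For $u>8$, the expected error is at most $3\alpha/4+\beta\le\alpha$, and the expected fake rate is at most $9\beta e^{-u/16}$. Privacy follows by post-processing. □

Theorems 1 and 3 together place the worst-case optimum of Problem 1 between $\beta e^{-C(1+u)}$ and $20\beta e^{-u/16}$, whenever $\sigma^{k-1}\ge2^{14}$, $12\beta\le\alpha\le2^{-16}$, and $\delta$ satisfies Eq. 6. Compared with Eq. 3, requiring a string divides the exponent by $\Theta(\sigma^{k-1})$.

**Theorem 4.** *Let $\epsilon\le1$, $\sigma^{k-1}\ge C'$, $\beta\le2^{-16}$, and $0<\delta\le\epsilon\sigma^{-2k}$. Among $(\epsilon,\delta)$-DP mechanisms that always output a circulation without fake edges, the optimal expected error, in the worst case over $V$ and over inputs of size $N$, is*
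$$\Theta\Big(\min\Big\{1,\ \frac{\sigma^{2k-1}\ln(\epsilon/\delta)}{\epsilon N}\Big\}\Big).$$

*Proof.* The assumptions give $\delta\le\epsilon/(C'\sigma)$ and $\epsilon/(\delta\sigma^k)\ge\sqrt{\epsilon/\delta}$, so the lower bound follows from Corollary 2.

For the upper bound, apply SHIFT and then TRIM. The output is a circulation with $X\le c\le m$. By Lemmas 2 and 7 and Eq. 1, its error is at most $2\sigma^{k-1}(2t\sigma^k+1)/N$, where $t=O(\ln(\epsilon/\delta)/\epsilon)$. The error also never exceeds $2$. □

We do not know whether Corollary 2 is tight throughout its range of $\delta$.
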